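# Stability of Transformed Temporal Difference Dynamics by a Single Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neshaei Moghaddam and Gharesifard showed that, when a Lie bracket equation is solvable, nonlinear temporal difference (TD) learning is a second-order perturbation of a gradient flow, and its trajectories settle in an explicit ball. We give a short, self-contained proof of their theorem with the same constants. The usual arguments establish separately that a trajectory stays in the region of validity, reaches a smaller set, and never leaves that set. We obtain all three from one inequality, found by maximizing the energy plus a linear function of time. The proof gives an explicit settling time and does not use the assumed stability of the unperturbed flow.**

## I. Introduction

The subject of this note is the stability theorem of [6] for nonlinear TD learning. Take a Markov reward process on $n$ states whose transition matrix $P$ is irreducible and aperiodic, with stationary distribution $\mu$. Let $\gamma\in(0,1)$ be the discount factor and $V^*\in\mathbb R^n$ the value function. If $V^*$ is approximated by a smooth family $V:\mathbb R^m\to\mathbb R^n$, the averaged TD(0) dynamics is

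$$\dot\theta=-\nabla V(\theta)^\top A_\mu\,(V(\theta)-V^*),\qquad A_\mu=D_\mu(I-\gamma P),\tag{1}$$

where $D_\mu=\operatorname{diag}(\mu)$. The symmetric part of $A_\mu$ is positive definite [9].

For linear $V$ with independent features, TD(0) converges [10]. For reversible chains, (1) is a gradient flow [7], and further nonlinear regimes are studied in [1]. In the irreversible case, Neshaei Moghaddam and Gharesifard [6] use a change of coordinates in the spirit of Krener [5] to remove the non-gradient term to first order. Their main result [6, Theorem 4.2] is an ultimate bound for the transformed trajectories. Its proof invokes the perturbation lemma [4, Lemma 9.3], which rests on the ultimate boundedness theorem [4, Theorem 4.18]. That theorem is proved with two invariant sublevel sets, a finite-time passage from one to the other, and a scalar comparison equation.

Lyapunov arguments for ultimate boundedness go back at least to Yoshizawa [11]. The closest short proofs we know for perturbed gradient flows are those of Sontag [8, Theorems 1 and 2] and Cui, Jiang and Sontag [3, Theorems 3.1 and 4.1]. They derive a dissipation estimate from Young's inequality, split the analysis at an energy threshold, and apply a comparison theorem above it. One can avoid comparison by using a constant rate of decrease, as in Corless and Leitmann [2] and [4, Section 4.8]. Confinement, entry and trapping then remain separate steps.

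We borrow the dissipation estimate from [8] and the constant rate from [2], [4]. Our simplification is to replace the three steps by the first-order condition at a single maximum, so that no invariant set, entry time or comparison equation has to be analyzed. Adding a linear term before taking an extremum is itself an old device, familiar from proofs of the mean value theorem and the parabolic maximum principle. The comparison proofs also give a class $\mathcal{KL}$ transient bound, which the theorem of [6] does not assert and which we do not pursue.

The complete proof consists of Proposition 2.1 and Section IV. Beyond calculus, it uses only the basic facts on differential equations recalled in the Appendix. Section III, which is not needed for it, recovers the linear theorem of [6].

## II. TD(0) in Transformed Coordinates

Following [6], write $A_\mu=S^\mu+h\Omega^\mu$, with $S^\mu$ symmetric, $\Omega^\mu$ skew-symmetric and $h\ge0$. Then (1) becomes

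$$\dot\theta=-\mathscr S(\theta)+h\mathscr A_\Omega(\theta),\tag{2}$$

where

$$\mathscr S=\nabla\mathcal E,\qquad \mathcal E=\tfrac12\|V-V^*\|_{S^\mu}^2,\qquad \mathscr A_\Omega=-\nabla V^\top\Omega^\mu(V-V^*).$$

The transformation of [6] is $z=\theta+h\mathbf T(\theta)$, where the smooth vector field $\mathbf T$ solves

$$[\mathscr S,\mathbf T]:=(D\mathbf T)\mathscr S-(D\mathscr S)\mathbf T=\mathscr A_\Omega.\tag{3}$$

As in [6], where the inverse map appears in the transformed equation, it is understood that $z$ is a coordinate. That is, $\theta\mapsto z$ is a diffeomorphism from an open set onto an open set $U$, which contains the ball and the initial points under discussion.

**Proposition 2.1:** If $\mathbf T$ solves (3), then in the coordinate $z$ the dynamics (2) is

$$\dot z=-\nabla\mathcal E(z)+h^2\mathbf R^h(z),\tag{4}$$

where, with $\mathbf T$, $D\mathbf T$ and $\mathscr A_\Omega$ evaluated at $\theta$,

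$$\mathbf R^h(z)=(D\mathbf T)\mathscr A_\Omega+\int_0^1(1-u)\,D^2\mathscr S(\theta+uh\mathbf T)(\mathbf T,\mathbf T)\,du.\tag{5}$$

*Proof:* By the chain rule and (3),

$$\dot z=(I+hD\mathbf T)(-\mathscr S+h\mathscr A_\Omega)=-\big(\mathscr S+h(D\mathscr S)\mathbf T\big)+h^2(D\mathbf T)\mathscr A_\Omega .$$

By Taylor's formula, $\mathscr S+h(D\mathscr S)\mathbf T$ equals $\mathscr S(z)$ minus $h^2$ times the integral in (5). ■

For $h>0$, equation (4) determines $\mathbf R^h$. Thus (5) is an exact expression for the remainder that [6, Proposition 2.1] gives up to $\mathcal O(h)$.

From now on, $Z=\{z\in\mathbb R^m:\|z-z^*\|<r\}$, where $r>0$.

## III. Linear Case

Let $V(\theta)=\Phi\theta$ with $\Phi$ of full column rank, and put $H=\Phi^\top S^\mu\Phi$ and $W=\Phi^\top\Omega^\mu\Phi$. Then $\mathscr S(z)=H(z-z^*)$, where $z^*$ is the minimizer of $\mathcal E$. We first check directly that the similarity hypothesis of [6, Proposition 3.1] provides a transformation.

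**Proposition 3.1:** If $h>0$ and $N=\left[\begin{smallmatrix}H&hW\\0&H\end{smallmatrix}\right]$ is similar to $\left[\begin{smallmatrix}H&0\\0&H\end{smallmatrix}\right]$, then (3) has an affine solution.

*Proof:* The field $\mathbf T(\theta)=K(\theta-z^*)-H^{-1}\mathscr A_\Omega(z^*)$ solves (3) when $HK-KH=W$. Work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. The minimal polynomial $p$ of $H$ has simple roots, and similarity gives $p(N)=0$. When $\lambda_i=\lambda_j$, the $(i,j)$ entry of the upper right block of $p(N)$ is $hp'(\lambda_i)W_{ij}$, so $W_{ij}=0$. Take $K_{ij}=0$ for these pairs and, as in [6, Lemma 3.2], $K_{ij}=W_{ij}/(\lambda_i-\lambda_j)$ for the others. ■

Let $\lambda=\lambda_{\min}(H)$ and $k=\lambda_{\max}(H)/\lambda\ge1$.

**Theorem 3.2:** Let $\mathbf T$ be an affine solution of (3), and let $\delta>0$ and $\beta\in(0,1)$ satisfy $h^2\|\mathbf R^h\|\le\delta<\beta r\lambda k^{-3/2}$ on $Z$. Put $r_0=rk^{-1/2}$ and $b=\delta k^{3/2}/(\beta\lambda)$. Then every trajectory of (4) with $\|z(0)-z^*\|\le r_0$ satisfies

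$$\|z(t)-z^*\|\le b\qquad\text{for all }t\ge T:=\max\Big\{0,\frac{\ln(r_0/b)}{(1-\beta)\lambda}\Big\}.$$

*Proof:* Equation (4) is affine, so its solutions exist for all time. Write $q=e^{-\lambda t}$. For a trajectory starting in $Z$, variation of constants gives

$$\|z(t)-z^*\|\le qr_0+(1-q)\delta/\lambda\tag{6}$$

up to and including its first visit to $\partial Z$. The right side is less than $r$ for $t>0$, so there is no such visit and (6) holds for all $t$. It extends to admissible initial points on $\partial Z$ by continuity. For $t\ge T$, we have $qr_0\le bq^\beta\le b(1-\beta+\beta q)$. Since $\delta/\lambda\le\beta b$, the right side of (6) is then at most $b$. ■

This contains [6, Theorem 3.3], which has the same radii and the time bound $\max\{0,\,k\ln(kr_0/b)/((1-\beta)\lambda)\}\ge T$.

## IV. Nonlinear Case

We turn to the main result, which is [6, Theorem 4.2] with an explicit time. A function on $[0,r]$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at $0$.

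**Theorem 4.1:** Suppose that (3) has a solution, and that class $\mathcal K$ functions $\alpha_1,\dots,\alpha_4$ satisfy

$$\alpha_1(\|z-z^*\|)\le\mathcal E(z)\le\alpha_2(\|z-z^*\|),\tag{7}$$

$$\alpha_3(\|z-z^*\|)\le\|\nabla\mathcal E(z)\|^2\le\alpha_4(\|z-z^*\|)\tag{8}$$

on $Z$. Put $r_0=\alpha_2^{-1}(\alpha_1(r))$, and let $\delta>0$ and $\beta\in(0,1)$ satisfy

$$h^2\|\mathbf R^h(z)\|\le\delta<\frac{\beta\,\alpha_3(r_0)}{\sqrt{\alpha_4(r)}}\qquad(z\in Z).\tag{9}$$

Set $\varepsilon=\delta\sqrt{\alpha_4(r)}/\beta$. Then $\varepsilon>\delta^2$, and every trajectory of (4) with $\|z(0)-z^*\|\le r_0$ exists for all $t\ge0$, lies in $Z$ for $t>0$, and satisfies

$$\|z(t)-z^*\|\le\alpha_1^{-1}\big(\alpha_2(\alpha_3^{-1}(\varepsilon))\big)\qquad\text{for all }t\ge T:=\frac{2\alpha_1(r)}{\varepsilon-\delta^2}.\tag{10}$$

*Proof:* By (7), (8) and continuity, $r_0\le r$ and $\alpha_3(r_0)\le\alpha_4(r)$. Hence (9) gives $\delta<\sqrt{\alpha_4(r)}$ and

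$$\delta^2<\varepsilon<\alpha_3(r_0).\tag{11}$$

Put $\kappa=\frac12(\varepsilon-\delta^2)>0$ and $c=\alpha_2(\alpha_3^{-1}(\varepsilon))<\alpha_1(r)$.

Fix $t$ such that $z([0,t])\subset Z$, and let $s$ be a point of $[0,t]$ that maximizes

$$g(s)=\mathcal E(z(s))+\kappa s .$$

If $s=0$, then $\mathcal E(z(t))\le\mathcal E(z(0))-\kappa t\le\alpha_1(r)-\kappa t$. If $s>0$, then $g'(s)\ge0$. Writing $x=\|\nabla\mathcal E(z(s))\|$ and using (4), we get

$$0\le g'(s)\le-x^2+\delta x+\kappa\le\tfrac12(\varepsilon-x^2).$$

So $\|z(s)-z^*\|\le\alpha_3^{-1}(\varepsilon)$ by (8), and $g(t)\le g(s)$ gives $\mathcal E(z(t))\le\mathcal E(z(s))\le c$. In both cases, (7) yields

$$\|z(t)-z^*\|\le\alpha_1^{-1}\big(\max\{\alpha_1(r)-\kappa t,\ c\}\big).\tag{12}$$

The right side of (12) is nonincreasing and is less than $r$ for $t>0$. A maximal solution in $Z$ therefore stays in a compact subset of $Z$, so it exists and obeys (12) for all $t\ge0$. If $z(0)\in\partial Z$, which requires $r_0=r$, then (12) follows by continuous dependence on initial points in $Z$, and again gives existence for all time. For $t\ge T$, the maximum in (12) is $c$, which is (10). ■

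**Remark 4.2:** The radius in (10) is exactly the quantity $\rho(\delta)$ of [6]. That paper also assumes that $z^*$ is uniformly asymptotically stable when $h=0$, which we did not use. The requirement $\delta>0$ is implicit there. Indeed, for $h=\delta=0$ the conclusion would assert arrival at an equilibrium in finite time, contrary to uniqueness of solutions.

**Remark 4.3:** The function $\alpha_4$ and the number $\beta$ served only to obtain (11). Thus (10) holds for every $\varepsilon$ satisfying (11), assuming only (7), the lower bound in (8), and $h^2\|\mathbf R^h\|\le\delta$ on $Z$. For example, if $\alpha_i(u)=a_iu^2$, the radius is $\sqrt{a_2\varepsilon/(a_1a_3)}$. For fixed $r$ and $\beta$ and small $\delta$, the choice $\varepsilon=2\delta^2$ makes this of order $\delta$, as the estimates of [8] would suggest, whereas $\rho(\delta)$ is of order $\sqrt\delta$.

## V. Summary & Conclusion

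We proved the stability theorem of [6] with its original set of initial points, perturbation threshold and ultimate radius. One application of Taylor's formula gives the transformed equation. One maximization then gives (12), which contains confinement, entry and trapping together with the settling time. In the linear case, variation of constants suffices. For nonlinear approximations, solvability of (3) remains a hypothesis, as it is in [6].

## Appendix

We used two standard facts about $\dot z=F(z)$, where $F$ is locally Lipschitz on an open set $O\subset\mathbb R^m$ (see [4, Chapter 3]). They were applied with $O=Z$ and $O=U$.

1) Each initial point in $O$ has a unique maximal solution in $O$, defined on an interval $[0,\tau)$. If this solution stays in a compact subset of $O$, then $\tau=\infty$.

2) If the solution from $z_0$ exists on $[0,t]$, then so do the solutions from all sufficiently close initial points. They converge to it uniformly on $[0,t]$ as those points tend to $z_0$.
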